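# Lower Bounds for Parallel Transportation under the Quadrangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transportation problem with excess supply and a Monge cost array that has at most $N$ rows and columns. An algorithm reads the array by probing entries in rounds, and it may be randomized. We show that an algorithm with $N^{o(1)}$ rounds must make $N^{2-o(1)}$ probes, which is almost the whole array. This holds even if every row is a concatenation of two bitonic sequences and all numbers have $N^{o(1)}$ bits.

For the bitonic arrays of Aggarwal et al. [ABKKS95] the answer is very different: with $N\log^{O(1)}N$ probes, $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient.

Finally, if the total supply is at most $U$, then $O(\log U)$ rounds and $O(N\log U)$ probes suffice for every Monge array. We show that $(\log U)^{1-\varepsilon}$ rounds do not suffice even with $N(\log U)^{c}$ probes, for any constants $c$ and $\varepsilon>0$, provided that $\log U$ lies between a large power of $\log N$ and a small power of $N$.

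## 1 Introduction

An instance of the *transportation problem* consists of $n$ sinks with positive integer demands $d_i$, of $m\ge n$ sources with positive integer supplies $s_j$, and of an $n\times m$ array $A=\{a[i,j]\}$ of unit costs. The total demand $D$ is at most the total supply $S$. We must meet every demand, exceed no supply, and pay as little as possible. We consider *Monge* arrays, which satisfy the quadrangle inequality
$$a[i,j]+a[i+1,j+1]\ \le\ a[i,j+1]+a[i+1,j].$$
A sequence is *bitonic* if it never falls after it has risen, and an array is bitonic if its rows are. In a *two-valley* array, each row is a concatenation of at most two bitonic sequences.

When $D=S$, the northwest corner rule is optimal [Hof63], and it does not look at the costs at all. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABKKS95] took up the case $D<S$. For bitonic Monge arrays they gave an $O(n\log m)$ time matching algorithm, observed that it runs in polylogarithmic parallel time with the same work, and extended it to transportation in $O(m\log S)$ time. They asked what can be done for transportation in general Monge arrays. More recent work on unbalanced problems, such as [Gou23, ACC+26], treats points on a line.

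The row minima of a Monge array can be found in polylogarithmic time with nearly linear work, whether or not the rows are bitonic [RV94, AKPS97]. One might hope for the same in transportation. We show that this is impossible, and we know of no earlier lower bound of this kind for the problem. The closest results that we know are round lower bounds for unrestricted pointer chasing [CG18, CGV24], and a span lower bound for a recurrence with black-box updates in a recent paper on totally monotone matrices [TM27].

Our model is in the style of Valiant [Val75]. An algorithm is given the supplies and demands. In each of at most $r$ *rounds* it *probes* a set of entries of $A$, chosen using the earlier answers and its coins. It makes at most $P$ probes in total, whatever answers it receives, and it must output an optimal transportation with probability at least $2/3$. All other computation is free. A PRAM that evaluates entries on demand, in time $r$ and work $P$, is such an algorithm. In the algorithms of [ABKKS95] for bitonic arrays, a round is one level of the recursion.

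We now describe our results. Throughout, $N$ is an upper bound on $m$, and logarithms are binary.

First, let $\alpha=\log(2r)/\log N\le 1/2$. We prove that two-valley Monge arrays require
$$P\ \ge\ N^{\,2-O\left(\sqrt{\alpha\log(1/\alpha)}\right)}$$
probes (Theorem 14). Thus polylogarithmic time requires $N^2/2^{O(\sqrt{\log N}\,\log\log N)}$ work, and saving any fixed power of $N$ over reading the whole array requires $N^{\Omega(1)}$ rounds.

Next, we consider the role of the supplies. With respect to probes and rounds, the weakly polynomial bound of [ABKKS95] extends to all Monge arrays: if $S\le U$, then $O(\log U)$ rounds of $O(m)$ probes suffice (Theorem 3). We prove that this number of rounds is nearly optimal. With $N(\log U)^c$ probes, more than $(\log U)^{1-\varepsilon}$ rounds are needed whenever $(\log N)^{2/\varepsilon}\le\log U\le N^{\gamma}$, where $\gamma>0$ depends on $c$ and $\varepsilon$ (Theorem 15).

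Finally, we treat the bitonic case itself. Here the dependence on the supplies can be removed: for $2\le Q\le m$, it suffices to use $O(\log m/\log Q)$ rounds of $O(Qm)$ probes (Theorem 5). Conversely, $r\le\frac13\log N$ rounds require $\Omega(N^{1+1/(3r)}/\log N)$ probes, even when $S\le N^2$ (Theorem 17). So with $N\log^{O(1)}N$ probes, one valley per row costs $\Theta(\log N/\log\log N)$ rounds, and two valleys cost $N^{\Omega(1)}$.

The main construction makes an optimal transportation simulate a branching program. Each layer works with much smaller supplies and costs than the one before, so it cannot disturb the earlier layers. The construction can only simulate programs whose edges do not cross, so ordinary pointer chasing cannot be used. We replace it with a nested address function.

Our upper bounds count only probes and rounds, and our lower bounds do not restrict sequential algorithms. The hard instances of Theorem 14 need large supplies, so that theorem does not apply to matching. We leave two problems open. (i) What is the exponent in the $N^{\Omega(1)}$ rounds needed with nearly linearly many probes? (ii) How many rounds does matching in a Monge array need with nearly linearly many probes?

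## 2 Transportation in few rounds

In this section we set up notation and prove the upper bounds against which the lower bounds are measured.

### 2.1 Preliminaries and notations

We identify sinks with rows and sources with columns. For $1\le j<m$, *boundary* $j$ lies between columns $j$ and $j+1$, and we put
$$g_j(i)=a[i,j+1]-a[i,j].$$
The array is Monge if and only if every $g_j$ is non-increasing. Let $D_i$ and $S_j$ be the prefix sums of the demands and supplies, with $D_0=S_0=0$. Let $\rho(y)=i$ for $D_{i-1}\le y<D_i$.

The *load* of a column is the amount that it ships. A column is *full* if its load equals its supply, and *empty* if its load is zero. Let $h_j$ be the total load of the first $j$ columns. The possible vectors $h$, called *profiles*, are given by
$$h_0=0,\qquad h_m=D,\qquad 0\le h_j-h_{j-1}\le s_j .$$

By Hoffman's theorem [Hof63], a cheapest transportation with profile $h$ lets column $j$ serve the part $[h_{j-1},h_j)$ of the demand. Its cost is $\sum_j\int_{h_{j-1}}^{h_j}a[\rho(y),j]\,dy$. Up to an additive constant this equals
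$$\mathrm{cost}(h)=\sum_{j=1}^{m-1}\int_0^{h_j}f_j(y)\,dy,\qquad\text{where } f_j(y)=-g_j(\rho(y)). \tag{1}$$
Each $f_j$ is non-decreasing, so each summand is convex.

We allow fractional profiles, with no loss. If $\theta$ is uniform in $[0,1)$, then $\lfloor h+\theta\rfloor$ is a profile of expected cost $\mathrm{cost}(h)$. Hence $\lfloor h\rfloor$ is optimal whenever $h$ is.

Given $h$, row $i$ *touches* boundary $j$ if $D_{i-1}\le h_j\le D_i$. The following is a form of complementary slackness.

**Lemma 1** *Let $h$ be a profile, and let $v_1,\dots,v_m$ be numbers such that*

1. *each $v_{j+1}-v_j$ is a convex combination of the values $g_j(i)$ of the rows $i$ that touch boundary $j$; and*
2. *every column with $v_j<0$ is full, and every column with $v_j>0$ is empty.*

*Then $h$ is optimal, and condition 2 holds in every optimal transportation.*

**Proof:** Let $h'$ be any profile, and let $y_j$ and $y'_j$ be the loads under $h$ and $h'$. By convexity and summation by parts,
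$$\mathrm{cost}(h')-\mathrm{cost}(h)\ \ge\ -\sum_{j<m}(v_{j+1}-v_j)(h'_j-h_j)\ =\ \sum_{j\le m}v_j(y'_j-y_j).$$
Every term on the right is non-negative. If $h'$ is optimal, they all vanish. ■

### 2.2 Monge arrays

We use proximity scaling, as in Hochbaum and Shanthikumar [HS90], with a lattice argument in the manner of Topkis [Top78]. The profiles form a compact set that is closed under coordinatewise minimum and maximum. Hence a separable function of the form (1) has a coordinatewise least minimizer.

**Lemma 2** *Let $h$ and $\tilde h$ be the least minimizers of (1) for two families of step functions $f_j$ and $\tilde f_j$. Let $\theta\ge0$. If $\tilde f_j(y+\theta)\ge f_j(y)$ for all $j$ and all $0\le y<D-\theta$, then $\tilde h\le h+\theta$.*

**Proof:** Let $e_j=\max(0,\tilde h_j-h_j-\theta)$. Both $h+e=\max(h,\tilde h-\theta)$ and $\tilde h-e=\min(\tilde h,h+\theta)$ are profiles. By the hypothesis and the optimality of $h$,
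$$\sum_j\int_{\tilde h_j-e_j}^{\tilde h_j}\tilde f_j\ \ge\ \sum_j\int_{h_j}^{h_j+e_j}f_j\ \ge\ 0 .$$
So $\tilde h-e$ is also a minimizer for $\tilde f$. Since $\tilde h$ is the least one, $e=0$. ■

**Theorem 3** *Transportation in a Monge array can be solved deterministically in $\lceil\log D\rceil+1$ rounds of at most $4m$ probes each.*

**Proof:** For a power of two $\Delta$, let $h^\Delta$ be the least minimizer for the functions $f_j^\Delta(y)=f_j(\Delta\lfloor y/\Delta\rfloor)$. We have $f_j^{\Delta}(y)\ge f_j^{2\Delta}(y)$ and $f_j^{2\Delta}(y+\Delta)\ge f_j^\Delta(y)$. Two applications of Lemma 2 give
$$h^{2\Delta}-\Delta\ \le\ h^\Delta\ \le\ h^{2\Delta}.$$
In this range $f_j^\Delta$ has at most two pieces, whose values are found with four probes. So one round computes $h^\Delta$ from $h^{2\Delta}$. We start at $\Delta=2^{\lceil\log D\rceil}$, where only the first row matters, and end at $\Delta=1$, where $f_j^\Delta=f_j$. ■

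### 2.3 Bitonic Monge arrays

We recall a standard way to find the leftmost row minima of a Monge array with $q$ rows and $m$ columns. Their positions are non-decreasing. A subproblem is a range of rows together with a range of columns that contains their minima. In one round we search $Q$ evenly spaced rows of each subproblem and split it at their minima. A subproblem with one column is finished, and the other column ranges have total length $O(m)$. The search takes $O(1+\log q/\log Q)$ rounds, each examining $O(Qm)$ entries.

Let $A$ be bitonic Monge, with $m\ge2$. We first find the leftmost minimum $j_i$ of each row $i$, and add $\epsilon|j-j_i|$ to $a[i,j]$, where $\epsilon>0$ is infinitesimal. The array remains bitonic Monge, no $g_j(i)$ is now zero, and a profile that is optimal for the new array is optimal for the old one.

We extend $f_j$ to the real line. Put $\rho(y)=0$ for $y<0$ and $\rho(y)=n+1$ for $y\ge D$, and let $g_j(0)=|g_j(1)|$ and $g_j(n+1)=-|g_j(n)|$.

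**Lemma 4** *Every minimizer of (1) subject only to $h_0=0$, $h_m=D$ and $h_j-h_{j-1}\le s_j$ is a profile.*

**Proof:** Suppose that $h_j<y<h_{j-1}$, and let $i=\rho(y)$. If $j<m$, we may raise $h_j$ slightly, so optimality gives $f_j(y)\ge0$, that is, $g_j(i)<0$. If $j>1$, we may lower $h_{j-1}$ slightly, so $g_{j-1}(i)>0$.

For $1<j<m$, row $i$ then rises and afterwards falls, which is impossible. For $j=1$ we have $i=0$, but $g_1(0)>0$. For $j=m$ we have $i=n+1$, but $g_{m-1}(n+1)<0$. ■

What remains is an isotonic regression problem, which splits by thresholds as in [HQ03]. The separating rows of [ABKKS95] play the same role.

**Theorem 5** *For $2\le Q\le m$, transportation in a bitonic Monge array can be solved deterministically in $O(\log m/\log Q)$ rounds of $O(Qm)$ probes each.*

**Proof:** Put $x_j=S_j-h_j$. The constraints of Lemma 4 become $0=x_0\le\dots\le x_m=S-D$. Such vectors correspond to the non-decreasing functions $J(\xi)=\min\{j:x_j>\xi\}$ on $[0,S-D)$. Up to a constant, the cost is
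$$\int_0^{S-D}M(\xi,J(\xi))\,d\xi,\qquad\text{where } M(\xi,c)=\sum_{j=c}^{m-1}g_j(\rho(S_j-\xi)).$$

The numbers $S_j-D_i$ cut the range of $\xi$ into $O(m^2)$ intervals, inside each of which $M$ does not depend on $\xi$. Regard these intervals as the rows of an array $M$. It is Monge, because $M(\xi,c+1)-M(\xi,c)=-g_c(\rho(S_c-\xi))$ is non-increasing in $\xi$. Its leftmost row minima therefore form an optimal function $J$.

To compare the entries of one row of $M$ in columns $c,\dots,c'$, we need only $2(c'-c)$ probes of $A$. So the search described above applies. ■

## 3 Nested address functions

In this section we define a Boolean function that is hard to evaluate in few rounds, and yet has a short branching program without crossings.

### 3.1 The function

If $b=0$ or $k=0$, the formula $F_{b,k}$ is a single variable. Otherwise it consists of three formulas on disjoint variables: a *pointer* $\Pi$, which is a copy of $F_{b,k-1}$, and two *branches* $G_0$ and $G_1$, which are copies of $F_{b-1,k}$. Its value is that of the *selected* branch $G_\Pi$.

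Fix an assignment. Starting from a subformula $G$ and repeatedly entering the selected branch, we reach a variable $\mathrm{last}(G)$. Flipping this variable flips the value of $G$ and does not change $\mathrm{last}(G)$.

The *guards* of a variable $z$ in $G$ are the pointers of those subformulas of $G$, including $G$, that contain $z$ in a branch. They have pairwise disjoint sets of variables. We call $z$ *live* in $G$ if each guard selects the branch that contains $z$.

Let $W(\beta,k)=\binom{\beta+k}{k}$ for $\beta\ge0$, and $W(\beta,k)=0$ for $\beta<0$. For all integers $\beta$ and $k\ge1$,
$$W(\beta,k)=W(\beta,k-1)+W(\beta-1,k). \tag{2}$$

### 3.2 Evaluation in rounds

Consider a run of an algorithm that queries variables in $r$ rounds. Let $\tau(z)$ be the first round in which $z$ is queried, or $\infty$ if there is none. Let $\tau(G)=\tau(\mathrm{last}(G))$. A guard $\Pi$ of a queried variable $z$ is *open* if $\tau(\Pi)\ge\tau(z)$. Informally, the algorithm had to guess the open guards when it queried $z$. We first show that a fast run must guess many guards at once.

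**Lemma 6** *Let $G$ be a copy of $F_{b,k}$ with $\tau(G)\le r$, and let $\beta_1,\dots,\beta_r$ be integers. Suppose that every variable $z$ that is live in $G$ and has $\tau(z)\le\tau(G)$ has at most $\beta_{\tau(z)}$ open guards in $G$. Then*
$$\sum_{t\le\tau(G)}W(\beta_t,k)\ \ge\ W(b,k).$$

**Proof:** We use induction on $b+k$. If $G$ is a variable, then $\beta_{\tau(G)}\ge0$, so the sum is at least $1=W(b,k)$.

Otherwise, let $\Pi$ be the pointer and $G'$ the selected branch, so that $\tau(G')=\tau(G)$. We may assume that $\beta_t<b$ for all $t\le\tau(G)$, since otherwise a single term suffices. Put $\beta'_t=\beta_t-1$ for $t\le\tau(\Pi)$, and $\beta'_t=\beta_t$ for larger $t$.

A variable $z$ that is live in $G'$ is live in $G$. It has one more guard there, namely $\Pi$, which is open exactly when $\tau(z)\le\tau(\Pi)$. By induction,
$$\sum_{t\le\tau(G)}W(\beta'_t,k)\ \ge\ W(b-1,k). \tag{3}$$

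**Case 1:** $\tau(\Pi)\le\tau(G)$. A variable that is live in $\Pi$ is live in $G$, with the same guards. By induction, $\sum_{t\le\tau(\Pi)}W(\beta_t,k-1)\ge W(b,k-1)$. Adding this to (3) and using (2) gives the claim.

**Case 2:** $\tau(\Pi)>\tau(G)$. Then $\beta'_t=\beta_t-1$ throughout (3). For every $\beta\le b$ we have $W(\beta,k)\ge(1+k/b)\,W(\beta-1,k)$, with equality at $\beta=b$. Multiplying (3) by $1+k/b$ gives the claim. ■

**Lemma 7** *Let $u\ge0$ be an integer with $r\,W(u,k)<W(b,k)$. Suppose that a randomized $r$-round algorithm computes $F_{b,k}$ with probability at least $2/3$ on a uniformly random assignment. Then the expected number of variables that it queries is at least $2^{u+1}/3$.*

**Proof:** Write $F=F_{b,k}$. Fix the coins, and let $q$ be the expected number of queried variables. On assignments with $\tau(F)=\infty$, flipping $\mathrm{last}(F)$ changes $F$ but not the run. So the algorithm is right on at most half of these assignments, and its success probability is at most $\frac12+\frac12\Pr[\tau(F)\le r]$.

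If $\tau(F)\le r$, then by Lemma 6 with all $\beta_t=u$, some queried live variable has more than $u$ open guards. Fix a variable $z$, and let $E_z$ be the event that $z$ is queried and has more than $u$ open guards.

Take an assignment in $E_z$, and flip $\mathrm{last}(\Pi)$ for the members $\Pi$ of any subset of the open guards. None of the flipped variables is queried before round $\tau(z)$. Hence the queries of the first $\tau(z)$ rounds are unchanged. The variable $\mathrm{last}(\Pi)$ of every guard is also unchanged, and so the set of open guards is the same.

These flips therefore partition $E_z$ into classes of size at least $2^{u+1}$. Within a class the open guards take each combination of values once, so $z$ is live for at most one member. Thus
$$\Pr[E_z\text{ and }z\text{ is live}]\ \le\ 2^{-u-1}\Pr[z\text{ is queried}].$$
Summing over $z$, we see that the success probability is at most $\frac12+2^{-u-2}q$. Averaging over the coins proves the lemma. ■

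### 3.3 Monotone programs

A *monotone program* of length $T$ and width $w$ has $T$ layers, each with at most $w$ nodes ordered from left to right. The first layer has one node. After the last layer come two terminals, 0 on the left and 1 on the right. Each node is labeled with a variable, a negated variable or a constant. It has a left edge, followed when the label is 0, and a right edge, followed when the label is 1. Edges lead to the next layer and may share endpoints, but they may not cross. Programs of this kind are studied in [BLMS98, DMRTV21].

Pad each layer on the right to $w$ nodes, and let $z_{t,p}$ be the label of node $p$ in layer $t$. Number the edges leaving each layer $1,\dots,2w$ from left to right. The computation then has the form
$$x_0=1,\qquad p_t=\sigma_t(x_{t-1}),\qquad x_t=2p_t-1+z_{t,p_t}\qquad(1\le t\le T), \tag{4}$$
where the maps $\sigma_t:\{1,\dots,2w\}\to\{1,\dots,w\}$ are fixed and non-decreasing. If the function computed is not constant, there is a fixed $x^*\in\{1,\dots,2w\}$ such that the output is 1 exactly when $x_T\ge x^*$.

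The next proof erases a pointer by computing it a second time, as in reversible computation [Ben73].

**Lemma 8** *$F_{b,k}$ has a monotone program of width at most $2^b(k+1)$ and length at most $2^kW(b,k)$.*

**Proof:** A single variable needs one node. Otherwise, run the program for the pointer $\Pi$, and attach the programs for $G_0$ and $G_1$ side by side at its two terminals. From left to right, the four resulting terminals correspond to $(\Pi,G_\Pi)=00,01,10,11$.

In the two middle cases the desired output is $\neg\Pi$. Merge these two terminals and attach a program for $\neg\Pi$, obtained by mirroring the program for $\Pi$ and negating its labels. Connect $00$ to terminal 0 by a path on the left of this program, and $11$ to terminal 1 by a path on its right. No edges cross.

By induction the width is at most $\max\{2^bk+2,\ 2\cdot2^{b-1}(k+1)\}=2^b(k+1)$. The length is at most $2\cdot2^{k-1}W(b,k-1)+2^kW(b-1,k)=2^kW(b,k)$. ■

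## 4 The lower bound for Monge arrays

In this section we turn a monotone program into a transportation problem in which every label is expensive to read.

### 4.1 Blocks

Fix integers $B\ge w\ge1$, and put
$$K=2w+1,\qquad C=B+K,\qquad Z=4C^2,\qquad \lambda=4(B+1).$$
A *block* has rows $0,\dots,B+1$ and columns $1,\dots,C$, and it stores bits $z_1,\dots,z_w$. Its *diagonal* $x$ consists of the $B$ positions $(i,i+x)$ with $1\le i\le B$. For each $p$, one position of diagonal $2p$ is chosen as the *hiding place* of $z_p$.

The *perturbation* $\pi[i,j]$ equals $1-2z_p$ at the hiding place of $z_p$, and zero at all positions that are not hiding places. The differences between adjacent entries of the block are
$$e_j(i)=4(j-i)+\pi[i,j+1]-\pi[i,j]\qquad(1\le j<C).$$
Since $|\pi|\le1$, the value $e_j(i)$ is non-increasing in $i$, non-decreasing in $j$, and at most $4C$ in absolute value.

Let $\langle i\rangle$ be the element of $\{0,\dots,B+1\}$ nearest to $i$. For $0\le x\le2w$ define
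$$\Gamma(x)=\sum_{j=1}^{C-1}e_j(\langle j-x\rangle),$$
and let $\Gamma_0(x)$ be the same sum for $\pi=0$. Both are at most $Z$ in absolute value.

**Lemma 9** *We have $\Gamma_0(x)=\Gamma_0(0)+\lambda x$, $\ |\Gamma(x)-\Gamma_0(x)|\le1$, and $\Gamma(2p-1)=\Gamma_0(2p-1)+1-2z_p$. Moreover, for $x=2p-1+z_p$,*
$$\Gamma(x-1)\le\Gamma_0(2p-1)-1\qquad\text{and}\qquad\Gamma(x)\ge\Gamma_0(2p-1)+1 .$$

**Proof:** In passing from $x-1$ to $x$, the index $\langle j-x\rangle$ drops by one for exactly the $B+1$ values $j=x,\dots,x+B$. This gives the formula for $\Gamma_0$.

The difference $\Gamma(x)-\Gamma_0(x)$ is the sum of $\pi$ over diagonal $x+1$ minus its sum over diagonal $x$. Only even diagonals are perturbed, which gives the next two claims.

Of the last two inequalities, the one that involves $\Gamma(2p-1)$ is an equality. The other holds because $\lambda\ge2$. ■

An *encoding* of a Boolean function $F$ is a family of instances with the following properties.

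1. The supplies and demands are fixed.
2. The cost array is a fixed array plus fixed multiples of the perturbations of some blocks. These blocks occupy fixed positions in disjoint sets of columns.
3. Each stored bit is a specified variable of $F$, a negated variable, or a constant.
4. For every assignment and every choice of hiding places, one fixed rule recovers the value of $F$ from any optimal transportation.

**Lemma 10** *Let $u\ge0$ be an integer with $r\,W(u,k)<W(b,k)$. An $r$-round algorithm that solves the instances of an encoding of $F_{b,k}$ has $P\ge2^uB/3$.*

**Proof:** To compute $F_{b,k}$, choose all hiding places independently and uniformly, and simulate the algorithm. When it probes a hiding place, query the variable stored there, if any. All other probes can be answered without a query. By Lemma 7 it suffices to show that at most $2P/B$ hiding places are probed in expectation.

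Fix the assignment, the coins, and all hiding places except one, which lies on a diagonal $\mathcal D$. Run the algorithm with $\mathcal D$ left unperturbed. Suppose that it probes $q$ distinct positions of $\mathcal D$, and list them in the order of their rounds.

If the hiding place is not on the list, the true run is the same as this run. If it is the $i$th on the list, the true run probes at least the first $i$ listed positions. So the hiding place is probed with probability $q/B$, while the expected number of probes on $\mathcal D$ is at least
$$\frac1B\Big(\sum_{i=1}^q i+(B-q)q\Big)\ \ge\ \frac q2 .$$
The first quantity is thus at most $2/B$ times the second. The diagonals are disjoint, so averaging and summing over them gives the bound $2P/B$. ■

### 4.2 The construction

Take a program of the form (4). For $0\le t\le T$ define the scales of supply and of cost,
$$\delta_t=K^{T-t},\qquad \mu_t=Z^{T+1-t}.$$
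Let $H=3\mu_0$ and $\Lambda=4\mu_0$.

**Step 1: The rows.** There are *connecting rows* $R_1,\dots,R_{T+1}$, in this order. Between $R_t$ and $R_{t+1}$ lie $B$ *inner rows*, each of demand $\delta_t$. The demand of $R_1$ is $\delta_0$, and the demand of $R_{t+1}$ is $K\delta_t$ for $1\le t\le T$.

**Step 2: The columns.** From left to right, the columns form ramp 1, block 1, ramp 2, …, block $T$, ramp $T+1$. *Ramp* $t$ has $2w$ columns of supply $\delta_{t-1}$. Block $t$ has $C$ columns of supply $\delta_t$. Its rows $0,\dots,B+1$ are the rows from $R_t$ to $R_{t+1}$, and it stores $z_{t,1},\dots,z_{t,w}$. We write $\Gamma_t$ for its function $\Gamma$.

**Step 3: The prices.** The *price* of column $q$ in ramp $t$ is
$$\phi_t(q)=\mu_t\,\Gamma_0(2\sigma_t(q)-1)\quad(1\le t\le T),\qquad \phi_{T+1}(q)=q .$$
Each $\phi_t$ is non-decreasing, and $|\phi_t|\le\mu_{t-1}$.

**Step 4: The costs.** Put $a[i,1]=0$. At each boundary, define the difference $g$ on the listed rows as follows.

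| Boundary | Rows | Value of $g$ |
|---|---|---|
| between columns $q$ and $q+1$ of ramp $t$ | $R_t$ | $\phi_t(q+1)-\phi_t(q)$ |
| between ramp $t$ and block $t$ | $R_t$ | $-H-\phi_t(2w)$ |
| between columns $j$ and $j+1$ of block $t$ | each row $i$ of block $t$ | $\mu_t\,e_j(i)$ |
| between block $t$ and ramp $t+1$ | $R_{t+1}$ | $H+\phi_{t+1}(1)$ |

Put $g=\Lambda$ on all earlier rows and $g=-\Lambda$ on all later rows.

In the intended solution, the inner rows of block $t-1$ are served along diagonal $x_{t-1}$. This makes $R_t$ stop buying from ramp $t$ in the middle of column $x_{t-1}$. The price of that column puts diagonals $2p_t-1$ and $2p_t$ of block $t$ into a near tie, and the hidden bit breaks the tie.

### 4.3 Correctness

**Lemma 11** *The array is a two-valley Monge array with $n\le m\le8TB$. Its entries are integers of absolute value at most $m\Lambda$, and $S\le mK^T$.*

**Proof:** All values in the table lie in $[-\Lambda,\Lambda]$, and $e_j(i)$ is non-increasing in $i$. So $g$ is non-increasing at every boundary, and the array is Monge.

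Along any row, the differences are first $-\Lambda$, then values from the table, and then $\Lambda$. For an inner row they are non-decreasing, so the row is bitonic. For $R_t$ they are non-decreasing through block $t-1$ (if $t>1$), and non-negative from there to the end of ramp $t$. So this part of the row is bitonic. If $t\le T$, one negative difference follows, and all later ones are positive.

Finally, $n=T(B+1)+1$ and $m=TC+2w(T+1)$. The remaining bounds are immediate. ■

**Lemma 12** *In every optimal transportation, column $x^*$ of ramp $T+1$ is full if the program outputs 1, and empty if it outputs 0.*

**Proof:** Let $x_0,\dots,x_T$ be given by (4). We exhibit a transportation and numbers $v$ that satisfy Lemma 1.

*The transportation.* Column $j$ of block $t$ sends its whole supply to row $\langle j-x_t\rangle$ of that block. Thus $x_t$ columns serve $R_t$, one column serves each inner row, and $K-x_t$ columns serve $R_{t+1}$.

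Ramp $t$ serves only $R_t$. Its columns $q<x_{t-1}$ are full, and its columns $q>x_{t-1}$ are empty. For $t\le T$, column $x_{t-1}$ has load $\delta_{t-1}-x_t\delta_t$, which is positive because $x_t<K$. For $t=T+1$ this column is full.

For $2\le t\le T$, row $R_t$ receives
$$(K-x_{t-1})\delta_{t-1}+(x_{t-1}\delta_{t-1}-x_t\delta_t)+x_t\delta_t=K\delta_{t-1}.$$
Similarly, $R_1$ receives $x_0\delta_0=\delta_0$ and $R_{T+1}$ receives $K\delta_T$. So all demands are met, and the columns serve the rows in order. Row $R_t$ touches all boundaries inside ramp $t$ and at its ends. Boundary $j$ of block $t$ is touched by rows $\langle j-x_t\rangle$ and $\langle j-x_t+1\rangle$ of that block.

*The numbers $v$.* Put $\ell_t=\phi_t(x_{t-1})=\mu_t\Gamma_0(2p_t-1)$ for $t\le T$, and $\ell_{T+1}=x_T+\frac12$. Then $|\ell_t|\le\mu_{t-1}$ for all $t$. Define
$$v=\begin{cases}\phi_t(q)-\ell_t&\text{on column $q$ of ramp }t,\\ -H-\ell_t&\text{on the first column of block }t,\\ -H-\ell_{t+1}&\text{on the last column of block }t.\end{cases}$$
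By the table, condition 1 of Lemma 1 holds at every boundary that is not inside a block.

Inside block $t$, the increments of $v$ must add up to $\ell_t-\ell_{t+1}$. Since $|\ell_{t+1}|\le\mu_t$, Lemma 9 gives
$$\mu_t\Gamma_t(x_t-1)\ \le\ \ell_t-\ell_{t+1}\ \le\ \mu_t\Gamma_t(x_t).$$
Hence for some $\theta\in[0,1]$ the increments
$$\mu_t\big(\theta\,e_j(\langle j-x_t\rangle)+(1-\theta)\,e_j(\langle j-x_t+1\rangle)\big),\qquad 1\le j<C,$$
have the required sum. We use them to define $v$ on the rest of the block. Condition 1 now holds everywhere.

On a block, $v\le-H+\mu_0+\mu_tZ<0$, and all its columns are full. On ramp $t\le T$, the monotonicity of $\phi_t$ shows that $v<0$ only for $q<x_{t-1}$, and $v>0$ only for $q>x_{t-1}$. On ramp $T+1$, we have $v<0$ for $q\le x_T$ and $v>0$ for $q>x_T$. So condition 2 holds.

By Lemma 1, column $x^*$ of the last ramp is full in every optimal transportation if $x^*\le x_T$, and empty in every optimal transportation otherwise. ■

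### 4.4 Rounds versus probes

**Lemma 13** *Let $b,k,u\ge0$ be integers, and put $T=2^kW(b,k)$ and $w=2^b(k+1)$. Suppose that $8Tw\le N$ and $r\,W(u,k)<W(b,k)$. Then every $r$-round algorithm for two-valley Monge arrays with $m\le N$ and $S\le N^{T+1}$ has*
$$P\ \ge\ \frac{2^uN}{48\,T}.$$
*This holds even if all entries are integers of $O(T\log N)$ bits.*

**Proof:** Let $B=\lfloor N/(8T)\rfloor$, so that $B\ge w$ and $B\ge N/(16T)$. Apply the construction to the program of Lemma 8. By Lemmas 11 and 12 we obtain an encoding of $F_{b,k}$ by instances of the stated kind. Now apply Lemma 10. ■

**Theorem 14** *There is a constant $c$ with the following property. Let $r\ge1$, let $\alpha=\log(2r)/\log N\le1/2$, and let $\eta=\sqrt{\alpha\log(1/\alpha)}$. Every randomized $r$-round algorithm for transportation in two-valley Monge arrays with $m\le N$ has $P\ge N^{2-c\eta}$. This holds even if all costs, supplies and demands are integers of $N^{O(\eta)}$ bits.*

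**Proof:** At least one probe is necessary. By enlarging $c$, we may therefore assume that $\alpha$ is below a small constant. Let $L=\log N$, and note that $L\ge1/\alpha$.

Put $\kappa=\alpha/\eta$ and $k=\lceil\kappa L\rceil$. Since $\kappa L\ge1/\eta\ge1$, we have $k\le2\kappa L\le L$. For every $b\le L$,
$$\log\big(2^kW(b,k)\big)\ \le\ k\log(4eL/k)\ \le\ 2\kappa L\log(4e/\kappa)\ =\ O(\eta L),$$
because $\kappa\ge\alpha$ and $\kappa\log(1/\alpha)=\eta$. So there is a constant $c_1$ such that $8(k+1)2^kW(b,k)\le N^{c_1\eta}$ for all $b\le L$. Choose
$$b=\lfloor(1-c_1\eta)L\rfloor,\qquad u=b-\lceil\eta L\rceil .$$
Then $u\ge0$ and $8Tw\le N$. Using $1+x\ge2^x$ for $0\le x\le1$, we get
$$\frac{W(b,k)}{W(u,k)}=\prod_{i=u+1}^b\Big(1+\frac ki\Big)\ \ge\ \Big(1+\frac kL\Big)^{\eta L}\ \ge\ 2^{k\eta}\ \ge\ 2^{\alpha L}=2r .$$
Lemma 13 applies, with $2^u=N^{1-O(\eta)}$ and $T=N^{O(\eta)}$. Since $\eta L\ge\sqrt L$, the number of bits, $O(T\log N)$, is also $N^{O(\eta)}$. ■

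The proof shows more. The supplies and demands may be fixed in advance, and it is already hard to decide whether one given source is used. Also, Theorem 3 solves these same instances with only $N^{1+O(\eta)}$ probes when more rounds are allowed. Their difficulty therefore comes from the limit on rounds.

A different choice of parameters shows that the number of rounds in Theorem 3 is nearly optimal.

**Theorem 15** *For all constants $c\ge1$ and $0<\varepsilon<1$ there is $\gamma>0$ such that the following holds for all large $N$. Suppose that $(\log N)^{2/\varepsilon}\le\log U\le N^\gamma$. Every randomized algorithm with $P\le N(\log U)^c$ for transportation in two-valley Monge arrays with $m\le N$ and $S\le U$ uses more than $(\log U)^{1-\varepsilon}$ rounds.*

**Proof:** Let $Y=\log U$. Put $u=\lceil(c+1)\log Y\rceil+6$ and $k=\lceil\nu\log Y\rceil$. Since $2^kW(u,k)\le(2e(u+k)/k)^k$, we can fix the constant $\nu>0$ so small that $2^kW(u,k)\le Y^{\varepsilon/4}$ for large $Y$.

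Let $b$ be the largest integer for which
$$T=2^kW(b,k)\ \le\ \frac{Y}{2\log N}.$$
The right side is at least $Y^{1-\varepsilon/2}/2$, so $b\ge u$. Increasing $b$ by one multiplies $T$ by at most $k+1$, so $T\ge Y^{1-\varepsilon/2}/(2k+2)$.

We have $N^{T+1}\le N^{2T}\le U$. From $(b/k)^k\le W(b,k)\le Y$ we get $b\le2^{1/\nu}k=O(\log Y)$. Hence $8Tw\le Y^{O(1)}\le N$ if $\gamma$ is small enough.

Finally, $2^uN/(48T)>NY^c\ge P$. So the remaining hypothesis of Lemma 13 must fail, that is,
$$r\ \ge\ \frac{W(b,k)}{W(u,k)}=\frac{T}{2^kW(u,k)}\ \ge\ \frac{Y^{1-3\varepsilon/4}}{2k+2}\ >\ Y^{1-\varepsilon}.\qquad■$$

## 5 The lower bound for bitonic Monge arrays

The second valleys in Section 4 come from the ramps. Without ramps all blocks shift together, but we can still encode $F_{b,1}$. This formula is a complete binary decision tree of depth $b$, with a different variable at every node, including the leaves. Its value is the variable at the leaf that is reached. We make the base-4 digits of the common shift spell out the path in this tree.

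Let $T=b+2$, $2w=4^T$ and $B\ge w$. We now use the scales
$$\delta_t=4^{T-t},\qquad \mu_T=1,\qquad\mu_{T-1}=\lambda,\qquad\mu_{t-1}=(\lambda+4)\mu_t\quad(1\le t<T).$$
The rows, the demands and blocks $1,\dots,T$ are as in Section 4.2, with these scales. There are no ramps. Instead, one *outer column* of supply $\delta_0$ is placed at each end of the array.

The costs are defined as follows.

- Inside the blocks, $g$ is as in Step 4, with $\Lambda=4C\mu_0$.
- Between blocks $t-1$ and $t$, put $g=0$ on $R_t$, $g=\Lambda$ on earlier rows, and $g=-\Lambda$ on later rows.
- On all rows, put $g=-H$ at the first boundary and $g=H+H'$ at the last. Here $H'$ is a constant fixed below, and $H=2m\Lambda+|H'|+1$.

It remains to specify the stored bits. Give the root of the tree the code 1, and give the 0-child and the 1-child of a node with code $x$ the codes $4x+1$ and $4x+3$. For $t<T$, let $z_{t,p}$ be the variable at the node of depth $t-1$ with code $2p-1$, or the constant 0 if there is no such node. Block $T$ is left unperturbed.

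**Lemma 16** *For a suitable constant $H'$, these instances are bitonic Monge and form an encoding of $F_{b,1}$.*

**Proof:** As before, $g$ is non-increasing at every boundary. An inner row is bitonic as in Lemma 11. In row $R_t$ the differences are non-decreasing through block $t-1$ (or through the first boundary, if $t=1$) and non-negative afterwards. So the array is bitonic Monge.

By the choice of $H$, the two outer entries of each row exceed all its other entries. The total demand is $\delta_0$ more than the supply of the blocks. Hence in an optimal transportation every block column is full, the last column has some load $\xi\in[0,\delta_0]$, and the first has load $\delta_0-\xi$. Thus $h_j=S_j-\xi$ at every boundary.

Suppose that $\xi$ is not an integer. Every connecting row has demand at least $\delta_0$, since $K>4^T$. It follows that boundary $j$ of block $t$ lies inside row $\langle j-\lfloor\xi/\delta_t\rfloor\rangle$ of that block, and that the boundary before block $t$ lies inside $R_t$. By (1), the derivative of the cost with respect to $\xi$ is
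$$\Phi(\xi)=H'+\sum_{t=1}^T\mu_t\,\Gamma_t(\lfloor\xi/\delta_t\rfloor).$$
By Lemma 9, every $\Gamma_t$ is strictly increasing. Since $\delta_T=1$, the function $\Phi$ increases strictly from each unit interval to the next.

Now follow the path in the tree. Put $x_1=1$. For $t<T$, write $x_t=2p_t-1$ and put $x_{t+1}=4x_t+1+2z_{t,p_t}$. If $x_T<\xi<x_T+1$, then $\lfloor\xi/\delta_t\rfloor=x_t$ for all $t$. For $t<T$, Lemma 9 gives
$$\mu_t\big(\Gamma_t(x_t)-\Gamma_0(0)\big)=\mu_t(\lambda x_t+4x_t+2-x_{t+1})=\mu_{t-1}x_t-\mu_tx_{t+1}+2\mu_t .$$
For $t=T$ the left side equals $\mu_{T-1}x_T$. The sum over $t$ telescopes to $\mu_0+2\sum_{t=1}^{T-1}\mu_t$, which does not depend on the assignment.

We can therefore fix $H'$ so that, for every assignment, $\Phi=0$ on $(x_T,x_T+1)$. Every optimal $\xi$ then lies in $[x_T,x_T+1]$. Since $x_T$ is odd, $\xi$ determines $x_T$. The last base-4 digit of $x_T$ is $1+2F_{b,1}$. ■

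**Theorem 17** *For $1\le r\le\frac13\log N$, every randomized $r$-round algorithm for transportation in bitonic Monge arrays with $m\le N$ and $S\le N^2$ has*
$$P=\Omega\big(N^{1+1/(3r)}/\log N\big).$$
*Consequently, for every constant $c>2$, the number of rounds that is necessary and sufficient for bitonic Monge arrays with $N\log^cN$ probes is $\Theta(\log N/\log\log N)$.*

**Proof:** Take $b=\lfloor\frac13\log N\rfloor$ and $B=\lfloor N/(8T)\rfloor$. For large $N$ we have $w=8\cdot4^b\le B$. Then $n\le m=TC+2\le N$ and $S\le m\delta_0\le N^2$.

Let $u=\lfloor b/r\rfloor-1\ge0$. Since $r\,W(u,1)=r(u+1)<b+1=W(b,1)$, Lemmas 10 and 16 give $P\ge2^uB/3$, which is the stated bound.

For $P\le N\log^cN$ this forces $r=\Omega(\log N/\log\log N)$. The matching upper bound is Theorem 5 with $Q=\min\{m,\lceil\log N\rceil\}$. ■

## References

[ABKKS95] A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets and B. Schieber. Efficient minimum cost matching and transportation using the quadrangle inequality. *Journal of Algorithms*, 19: 116–143, 1995.

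[ACC+26] S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak and S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

[AKPS97] A. Aggarwal, D. Kravets, J.K. Park and S. Sen. Parallel searching in generalized Monge arrays. *Algorithmica*, 19: 291–317, 1997.

[Ben73] C.H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17: 525–532, 1973.

[BLMS98] D.A.M. Barrington, C.-J. Lu, P.B. Miltersen and S. Skyum. Searching constant width mazes captures the $AC^0$ hierarchy. In *Proceedings of STACS*, 1998.

[CG18] C.L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27: 671–716, 2018.

[CGV24] J. Carolan, A.S. Gilani and M. Vempati. Quantum advantage and lower bounds in parallel query complexity. arXiv:2410.02665, 2024.

[DMRTV21] D. Doron, R. Meka, O. Reingold, A. Tal and S. Vadhan. Pseudorandom generators for read-once monotone branching programs. In *Proceedings of APPROX/RANDOM*, 2021.

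[Gou23] G. Gouvine. An efficient algorithm for unbalanced 1D transportation. arXiv:2311.17704, 2023.

[Hof63] A.J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 317–327. American Mathematical Society, 1963.

[HQ03] D.S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16: 192–207, 2003.

[HS90] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37: 843–862, 1990.

[RV94] R. Raman and U. Vishkin. Optimal randomized parallel algorithms for computing the row maxima of a totally monotone matrix. In *Proceedings of SODA*, 1994.

[TM27] Optimal deterministic parallel search in totally monotone matrices. Preprint, arXiv:2612.46010.

[Top78] D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26: 305–321, 1978.

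[Val75] L.G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4: 348–355, 1975.
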